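\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}
\begin{document}

\title{On the Integer Routing Capacity of Highly Connected Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multicast in an undirected network where symbols may be forwarded and copied, but not split or coded. For $t$ terminals with edge connectivity $\lambda$, we show that the integer routing capacity, which is the number of edge disjoint Steiner trees, is at least $\frac37\cdot\frac{t}{t-1}\lambda-45t^4$. Hence, when $\lambda$ is large compared with $t^4$, the coding gain over integer routing is at most $\frac73\cdot\frac{t-1}{t}+o(1)$. The best published constant independent of $t$ is $5$. As a consequence, Kriesell's conjecture on Steiner tree packing holds for up to six terminals when the number of trees is sufficiently large.
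\end{abstract}

\section{Introduction}

The coding gain of a network compares the throughput of network coding \cite{ACLY} with that of routing, and its value depends on how finely routing may divide the symbols. For undirected multicast, Li and Li \cite{LL} bounded it by $2$ under half integer routing. Al-Bashabsheh and Yongacoglu \cite{AY} brought in the number $t$ of terminals. They showed that terminal connectivity $\lambda$ guarantees a fractional routing rate of $\frac12\cdot\frac{t}{t-1}\lambda$, so the gain is at most $2(t-1)/t$. The worst fractional gain equals the integrality gap of the bidirected cut relaxation \cite{AC}, which is now known to be at most $1.898$ \cite{BGT,PT}. None of these bounds covers integer routing. In particular, the proof in \cite{AY} starts by doubling all capacities in order to eliminate relays of odd degree.

Integer routing is the problem of packing edge disjoint Steiner trees. Kriesell \cite{K03} conjectured that $\lambda\ge2k$ suffices for $k$ trees. Sharp bounds are known for three and four terminals \cite{K03,JMS,K10}. Jain, Mahdian and Salavatipour \cite{JMS} obtained about $\alpha_t\lambda$ trees, where $\alpha_t$ decays like $4/t$. Frank, Kir\'aly and Kriesell \cite{FKK} showed that $3k$ suffices if no two relays are adjacent. For general networks, Lau \cite{Lau} gave the first linear bound, West and Wu \cite{WW} reached $6.5k$, and DeVos, McDonald and Pivotto \cite{DMP} reached $5k+4$. To our knowledge the last is still the best published bound (see \cite{Zeng}).

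In this work we show that integer routing attains $6/7$ of the rate guaranteed in \cite{AY}, up to an additive term that depends only on $t$. In packing terms, every network with
\[
\lambda\ \ge\ \frac73\cdot\frac{t-1}{t}\,k+105t^4
\]
has $k$ edge disjoint Steiner trees. For every $t\ge6$ this improves the bounds for general networks above, once $k$ is large compared with $t^4$. It gives nothing for small $k$, and it does not reach the conjectured constant $2$ for all $t$.

Several ingredients are borrowed. The reduction to relays of degree three, viewed as hyperedges, is from \cite{FKK}. Cutting the network along minimum cuts is from \cite{Lau,WW,DMP}, and the reduction to relays that form binary trees is from \cite{K10}. Fractional bases and degree bounded rounding were used for this problem in \cite{DMP}. Our rounding lemma uses token counting \cite{Jain}, the dropping of constraints with small support \cite{KLS}, and the splitting of a matroid along tight sets \cite{LOSZ}. The main new step is to mix two local routing schemes that overload different relays.

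Section II fixes the notation. Section III proves the routing bound and derives its consequences. Two rounding lemmas are proved in the Appendix.

\section{Definitions}

A network is a loopless multigraph $G(V,E)$ with unit capacity edges and a set $A\subseteq V$ of $t\ge2$ \emph{terminals} (the source and the sinks). The other vertices are \emph{relays}. For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$, and let $d(X)=|\delta(X)|$. The connectivity $\lambda=\lambda(A)$ is the least size of a cut separating two terminals. We assume $\lambda\ge1$.

An \emph{$A$-Steiner tree} is a subtree of $G$ containing $A$. The integer routing capacity $\pi_i$ is the largest number of edge disjoint $A$-Steiner trees. The coding capacity $\gamma$ satisfies $\gamma\le\lambda$, and the gain over integer routing is $\mathfrak G_i=\gamma/\pi_i$. \emph{Splitting off} two edges $us,sv$ at $s$ replaces them by one edge $uv$, which is discarded if it is a loop.

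For an integer $L\ge2$, an \emph{$L$-cell} is a hypergraph on a vertex set $C\cup\{p\}$, where $p\notin C$ and $|C|\ge2$, with the following properties. Its hyperedges have size two or three and may be parallel. Every vertex lies in exactly $L$ hyperedges, and every cut is crossed by at least $L$ hyperedges. We name the hyperedges as follows.
\begin{center}
\begin{tabular}{l|ll}
 & size two & size three\\ \hline
without $p$ & \emph{link} & \emph{upper relay}\\
with $p$ & \emph{through edge} & \emph{lower relay}
\end{tabular}
\end{center}
An \emph{arm} is a pair $(e,c)$, where $e$ is a link or a relay and $c\in e\cap C$.

A \emph{plan} for a cell declares some links and relays \emph{active} and some arms \emph{used}. It also lets each vertex \emph{mark} at most one hyperedge containing it. We require the following.
\begin{itemize}
\item The arms of a link are used if and only if the link is active. Both arms of an active lower relay are used.
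\item $C$ is connected when each active hyperedge joins the vertices at which its arms are used.
\item If $c\in C$ marks a link or a relay $e$, then $(e,c)$ is used. A lower relay marked by $p$ is active. A through edge is marked by both of its vertices or by neither.
\end{itemize}
An inactive relay may have used arms. The marks will tell neighbouring cells where a tree passes from one to the other.

\section{Bounds on Integer Routing Rates}

We first route inside a single cell. We then cut an arbitrary network into cells and join their plans. Throughout, $x=1/L$.

\subsection{Routing Inside a Cell}

\begin{lemma}\label{lem:cell}
Every $L$-cell has a random plan such that
\begin{enumerate}
\item each vertex marks each hyperedge containing it with probability exactly $2x/3$;
\item each arm of a link or an upper relay is used with probability at most $2x$, and each arm of a lower relay with probability at most $4x/3$;
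\item each upper relay is active with probability at most $7x/3$, and each lower relay with probability at most $x$.
\end{enumerate}
\end{lemma}

\pf We need one known theorem and one rounding lemma.

\begin{theorem}[Edmonds \cite{Edm}]\label{thm:edm}
Let $R_1,\dots,R_n$ be nonempty vertex sets in a digraph. Suppose that every nonempty vertex set $Y$ is entered by at least $|\{i:R_i\cap Y=\emptyset\}|$ arcs. Then there are disjoint arc sets $B_1,\dots,B_n$ such that, in $B_i$, every vertex outside $R_i$ is entered exactly once and is reachable from $R_i$, and no vertex of $R_i$ is entered.
\end{theorem}

A \emph{system} is a multigraph without isolated vertices whose edges are partitioned into \emph{bundles}. Each bundle $K$ has a weight $0<y_K\le1$ and is one of the following:
\begin{itemize}
\item a \emph{single}: one edge of mass $y_K$;
\item a \emph{triangle}: three edges forming a triangle, each of mass $y_K/2$;
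\item a \emph{pair}: a \emph{main} edge of mass $y_K$ and a \emph{minor} edge of mass $y_K/2$, lying in different components.
\end{itemize}
For every component $Q$ and every nonempty vertex set $Y\subseteq Q$, the mass $z(Y)$ of the edges inside $Y$ must satisfy
\begin{equation}\label{eq:tree}
z(Y)\le|Y|-1,\qquad z(Q)=|Q|-1 .
\end{equation}
A system also has \emph{slots}. A slot $\sigma$ has a capacity $\kappa_\sigma\in\{1,2\}$ and holds a set of bundles of total weight at most $\kappa_\sigma$. A bundle in a slot of capacity $1$ is a single and lies in no other slot. A pair lies in at most one slot and a single in at most two. A triangle lies in at most three slots, which are attached to distinct corners of it.

\begin{lemma}\label{lem:round}
In every system one can choose at random a set $S$ of bundles, a forest $T$ of edges of these bundles that spans each component by a tree, and for each slot $\sigma$ at most one marked bundle of $\sigma\cap S$, so that
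\begin{enumerate}
\item $\Pr[K\in S]=y_K$, and each edge lies in $T$ with probability equal to its mass;
\item a slot $\sigma$ marks each of its singles and pairs $K$ with probability $y_K/(2\kappa_\sigma)$;
\item if $\sigma$ is attached to the corner $v$ of a triangle $K$, then it marks $K$ with probability at most $y_K/4$, and the event that $T$ has an edge of $K$ at $v$ while $\sigma$ does not mark $K$ has probability at most $3y_K/4$.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:round} is proved in part A of the Appendix. We now build two random plans.

\emph{First scheme.} Form a digraph on $C$. Each link gives two arcs in each direction, and each upper relay gives the six arcs among its vertices. Each hyperedge $e$ containing $p$ gives two copies of the root set $e\cap C$, so there are $2L$ root sets.

Let a nonempty $Y\subseteq C$ meet $b$ hyperedges containing $p$. Then $Y$ misses $2(L-b)$ root sets. At least $L-b$ links and upper relays cross $Y$, and each gives two arcs entering $Y$. So Theorem \ref{thm:edm} yields $B_1,\dots,B_{2L}$. The count is exact when $|Y|=1$, so every arc lies in exactly one $B_i$.

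Choose $i$ uniformly. The hyperedge that gave $R_i$ is marked by all its vertices. If it is a lower relay, it is active and both its arms are used. For each arc $uv$ of $B_i$, the hyperedge that gave the arc is active, its arms at $u$ and $v$ are used, and the head $v$ marks it. This is a plan.

Each possible mark corresponds to two indices $i$, so it has probability $x$. An arm of a link or an upper relay is involved in four arcs, and an upper relay in six. This gives the first column of the table below.

\emph{Second scheme.} Form a system on $C$. A link becomes a single of weight $2x$, and an upper relay becomes a triangle of weight $2x$. A lower relay $e$ becomes a single of weight $x$ joining the two vertices of $e\cap C$.

For $Y\subseteq C$, a hyperedge $e$ adds $x|e\cap Y|$ to $z(Y)$ if it does not cross $Y$, and $x(|e\cap Y|-1)$ if it does. Thus $z(Y)\le x(L|Y|-L)$ for nonempty $Y$, with equality for $Y=C$. So the multigraph is connected and (\ref{eq:tree}) holds.

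Give $p$ a slot of capacity $1$ holding the lower relays. Give each $c\in C$ a slot of capacity $2$ holding the links and upper relays at $c$; for a triangle it is attached to the corner $c$.

Apply Lemma \ref{lem:round}. The hyperedges in $S$ are active, and each vertex marks what its slot marks. We use all arms of active links and lower relays, all marked arms, and the arms of an upper relay at the corners where $T$ has an edge of its triangle.

Every possible mark now has probability at most $x/2$. Equality holds for links, and for lower relays at $p$. We raise the other probabilities to $x/2$ one at a time. Suppose that a relay arm $(e,c)$, or a through edge $e=\{p,c\}$, falls short by $\eta$. Each of the one or two vertices concerned then marks something with probability at most $\frac12-\eta$. Hence there is an event of probability $\eta$ on which they mark nothing. On this event let them mark $e$, and use the arm if $e$ is a relay.

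The result is a plan. An arm of an upper relay is used with probability at most $3x/2+x/2$, and an arm of a lower relay with probability at most $x+x/2$. We obtain the following probabilities, which are exact in the first row and upper bounds in the others.
\begin{center}
\begin{tabular}{l|cc|c}
 & first & second & mixture\\ \hline
mark & $x$ & $x/2$ & $2x/3$\\
link or upper arm used & $2x$ & $2x$ & $2x$\\
lower arm used & $x$ & $3x/2$ & $4x/3$\\
upper relay active & $3x$ & $2x$ & $7x/3$\\
lower relay active & $x$ & $x$ & $x$
\end{tabular}
\end{center}
The last column results from following the first scheme with probability $1/3$ and the second with probability $2/3$. \done

\subsection{General Multicast Networks}

A family of sets is \emph{laminar} if any two members are nested or disjoint. The \emph{children} of a member $X$ are the maximal members properly contained in $X$. The \emph{own} vertices of $X$ are those that lie in no child.

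\begin{lemma}\label{lem:dec}
Let $q=\lfloor\lambda/(t-1)\rfloor\ge1$ and $L=tq$. There are a network $G'(V',E')$ with terminals $A'\cup\{r\}$, where $|A'|=t$ and $r\notin A'$, and a laminar family $\cL$ on $V'$, with the following properties.
\begin{enumerate}
\item Edge disjoint connected subgraphs of $G'-r$ containing $A'$ yield equally many edge disjoint $A$-Steiner trees in $G$.
\item The largest member of $\cL$ is $V'-r$, and its minimal members are the singletons of $A'$. Every edge lies in $\delta(X)$ for some $X\in\cL$.
\item Every relay has degree three, and has at most one edge in $\delta(X)$ for each $X\in\cL$.
\item Let $X\in\cL$ be nonminimal. Contract each child of $X$ to a vertex and $V'-X$ to a vertex $p$. Replace each own relay of $X$ by a hyperedge on its neighbours. The result is an $L$-cell, called the cell of $X$.
\end{enumerate}
\end{lemma}

\pf We rely on the splitting off theorem.

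\begin{theorem}[Mader \cite{Mad}]\label{thm:mader}
Let $s$ be a vertex of degree two or at least four that is incident with no cut-edge. Then some pair of edges can be split off at $s$ without changing the edge connectivity between any two other vertices.
\end{theorem}

Join a new vertex $r$ to each $a\in A$ by $q$ edges. Join each $a\in A$ to a new vertex $a'$ by $L$ edges. From now on the terminals are $r$ and the vertices $a'$. They are $L$-edge connected. Indeed, a cut that parts some $a$ from $a'$, or parts $r$ from all of $A$, has at least $L$ edges. Any other cut between terminals divides $A$, and so has at least $\lambda+q\ge L$ edges.

Delete edges, and split off pairs of edges at relays, as long as the terminals stay $L$-edge connected. Discard isolated relays and call the result $G'$. Its edges stand for edge disjoint walks whose inner vertices are relays. Restoring these walks and deleting the vertices $a'$ proves 1).

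Call a cut \emph{tight} if it has size $L$ and separates two terminals. Every edge of $G'$ lies in a tight cut, since otherwise it could be deleted. There is no cut-edge, since one side of it would have no terminal and it could be deleted too. By Theorem \ref{thm:mader}, every relay has degree three. If a relay had two edges in a tight cut, moving it to the other side would give a smaller cut.

Let $\cL$ be a maximal laminar family of sets $X\subseteq V'-r$ with $\delta(X)$ tight. All terminals have degree $L$, so $\cL$ contains $V'-r$ and the singletons of $A'$. This gives 3) and the first part of 2).

Suppose that an edge $f$ lies in no cut of $\cL$. Then it joins two own relays of some $X\in\cL$. Take a tight cut $\delta(Z)$ containing $f$, and let $W$ be a child of $X$ or the set $V'-X$. The sets $Z$, $W$ and their complements all contain terminals. So, after complementing $Z$ if necessary, both $Z\cap W$ and $V'-(Z\cup W)$ contain terminals. Then
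\[
d(Z\cup W)\le d(Z)+d(W)-d(Z\cap W)\le L .
\]
Thus $\delta(Z\cup W)$ is a tight cut that contains $f$ and does not divide $W$. The sets $W$ are disjoint, so treating them in turn gives such a cut dividing none of them. Its side without $r$ can be added to $\cL$, a contradiction. This proves 2).

In particular, no two own relays of $X$ are adjacent. By 3), each has three distinct neighbours after the contraction. A set $X$ with only one child would therefore have no own relay and would equal that child, so there are at least two children. Every contracted vertex has degree $L$. Finally, given a cut of the hypergraph, put each own relay on the side holding most of its neighbours. This gives a cut of $G'$ of the same size that separates terminals, and 4) follows. \done

\begin{theorem}\label{thm:main}
Every undirected multicast network with $t\ge2$ terminals and terminal connectivity $\lambda$ satisfies
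\[
\pi_i\ \ge\ \frac37\cdot\frac{t}{t-1}\,\lambda-45t^4 .
\]
\end{theorem}

\pf The bound is negative if $\lambda<t-1$, so we may apply Lemma \ref{lem:dec}. Put $k=3L/7$. Since $L\ge t\lambda/(t-1)-t$, it is enough to find $k-44t^4$ edge disjoint connected subgraphs of $G'-r$ containing $A'$.

\emph{Step 1: bridges.} Each relay $s$ is an own relay of exactly one $X\in\cL$, and is upper or lower according to its role in that cell. Its edges into the children of $X$ are its \emph{child edges}. If $s$ is lower, its third edge is its \emph{parent edge}. For $c\in\cL$ and $f\in\delta(c)$, the end of $f$ in $c$ is a terminal, or a lower relay with parent edge $f$. Hence each edge is exactly one of the following: an edge at $r$, a link of one cell, or a child edge of one relay.

Call the edges and relays of $G'$ \emph{items}. Hang each lower relay below its parent edge, and each child edge below its relay. Descending leads to smaller members of $\cL$, so the items form a rooted forest. We call its trees \emph{bridges}. We claim that
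\begin{equation}\label{eq:bridge}
\text{a bridge has at most one edge in each }\delta(c),\ c\in\cL .
\end{equation}
To see this, view $\cL\cup\{V'\}$ as a tree ordered by inclusion, and place each vertex at the smallest set containing it. An edge $f$ traces a nontrivial path in this tree, with one step for each cut of $\cL$ containing $f$. Two edges at a relay trace paths with no common step. So a path of a bridge traces a walk that never backtracks. Such a walk in a tree repeats no step, which proves (\ref{eq:bridge}).

\emph{Step 2: random fragments.} Let $c$ be a nonminimal child of $X$. The hyperedges at $c$ in the cell of $X$ correspond to the edges of $\delta(c)$, and so do the hyperedges at $p$ in the cell of $c$. By Lemma \ref{lem:cell}, the two marks have the same distribution. Working from the top down, we can therefore draw plans for all cells so that these marks agree (or are both absent), while each plan keeps the distribution of Lemma \ref{lem:cell}.

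Cut each plan into \emph{tiles}. A tile is one of the following:
\begin{itemize}
\item an active link or relay together with its used arms, if it has any;
\item a used arm of an inactive relay;
\item a marked through edge.
\end{itemize}
A tile occupies the edges that carry its arms, together with its active relay or its through edge if it has one. Each mark belongs to the tile holding the marked arm, lower relay or through edge. The \emph{kind} of a tile consists of its cell, the set $J$ of vertices at which it has arms, and the set $M$ of vertices that mark it.

Extend each used but unmarked arm $(e,c)$ by a random \emph{tail}, as follows. If the end of its edge in $c$ is a relay, add that relay and one of its two child edges, chosen by a fair coin. Continue downwards in this way until a terminal is reached. The tail stays inside $c$.

For each $X$ and each nonminimal child $c$, \emph{glue} the tile marked by $c$ in the cell of $X$, if any, to the tile marked by $p$ in the cell of $c$. A \emph{fragment} is a maximal group of tiles joined by gluing, together with their tails. It occupies a subtree of one bridge. Different fragments may overlap.

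\emph{Step 3: loads.} Let $u(s)$ be the expected number of tails through a lower relay $s$. We show from the top down that $u(s)\le4x/3$. Let $f$ be the parent edge of $s$. If $f$ is at $r$, then $u(s)=0$. If $f$ is a link or a child edge of an upper relay, then $u(s)\le2x-2x/3$. If $f$ is a child edge of a lower relay $s'$, then
\[
u(s)\le\Big(\frac{4x}3-\frac{2x}3\Big)+\frac{u(s')}2\le\frac{4x}3 .
\]

We now bound the expected number of fragments that occupy an item. For an upper relay it is at most $7x/3$, and for a lower relay at most $x+4x/3$. For a link or a child edge of an upper relay it is at most $2x$. For a child edge of a lower relay it is at most $4x/3+2x/3$. Through edge tiles add nothing to these counts, since each is glued upwards to a tile occupying the same edge. The only exception is an edge at $r$, whose count is at most $2x/3$. Thus
\begin{equation}\label{eq:load}
\mathbb E[\text{fragments occupying a given item}]\le\frac{7x}{3}=\frac1k .
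\end{equation}

\emph{Step 4: disjoint fragments.} An \emph{assembly} is a set of tiles of one cell whose sets $J$ connect $C$ and whose sets $M$ are pairwise disjoint. This property depends only on the kinds of the tiles, and the tiles of any plan have it. Part B of the Appendix derives the next lemma from (\ref{eq:bridge}) and (\ref{eq:load}).

\begin{lemma}\label{lem:select}
One can select fragments that occupy pairwise disjoint sets of items, and group some of their tiles into disjoint assemblies, as follows. There are numbers $D_X\ge0$ with $\sum_XD_X\le22t^4$ such that, in the cell of $X$,
\begin{enumerate}
\item there are at least $k-D_X$ assemblies;
\item at most $D_X$ selected tiles marked by $p$ lie in no assembly;
\item at least $k/3-D_X$ assemblies have no tile marked by $p$;
\item for each child $c$, at most $k/3$ assemblies have no tile marked by $c$.
\end{enumerate}
\end{lemma}

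Give distinct colours to the assemblies in the cell of $V'-r$. Pass the colours down from each $X$ to each nonminimal child $c$ by two rules. If the assembly of a colour at $X$ has a tile marked by $c$, the colour takes the assembly at $c$ containing the tile glued to it. Otherwise it takes a still uncoloured assembly at $c$ with no tile marked by $p$. A colour is discarded if the required assembly does not exist.

By 2), the first rule fails for at most $D_c$ colours. By 3) and 4), so does the second. At least $k-2\sum_XD_X\ge k-44t^4$ colours survive. No assembly receives two colours, and a surviving colour that holds a tile also holds the tiles glued to it. So the surviving colours consist of whole fragments, and they are edge disjoint.

\emph{Step 5: connectivity.} Fix a surviving colour. We prove two statements for each $X\in\cL$, from the bottom up.
\begin{itemize}
\item[(a)] The colour connects the terminals of $X$ inside $X$.
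\item[(b)] If the colour marks an edge of $\delta(X)$, then it connects the end of that edge in $X$ to those terminals, inside $X$.
\end{itemize}
Both are trivial for singletons. Let $X$ be nonminimal, and consider the colour's assembly in its cell. Every arm of this assembly at a child $c$ is connected to the terminals of $c$. This follows from its tail if the arm is unmarked, and from (b) for $c$ otherwise. The sets $J$ connect the children, so (a) holds.

A tile marked by $p$ is either a through edge that is also marked by a child, or an active lower relay with its two arms. In both cases (b) follows. Statement (a) for $V'-r$ completes the proof. \done

\begin{corollary}
If $\lambda>105t^4$, the coding gain over integer routing satisfies
\[
\mathfrak G_i\ \le\ \frac73\cdot\frac{t-1}{t}\cdot\frac{\lambda}{\lambda-105t^4}.
\]
\end{corollary}

\pf Theorem \ref{thm:main} gives $\pi_i\ge\frac37\cdot\frac t{t-1}(\lambda-105t^4)$, and $\gamma\le\lambda$. \done

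\begin{corollary}
If $\lambda\ge\frac73\cdot\frac{t-1}tk+105t^4$, then $G$ has $k$ edge disjoint $A$-Steiner trees. In particular, $\lambda\ge2k$ suffices when $t\le6$ and $k\ge2.5\cdot10^6$, and $\lambda\ge2k+105\cdot7^4$ suffices when $t=7$.
\end{corollary}

\pf The first claim follows from the same lower bound on $\pi_i$. For $t\le6$ the requirement is at most $\frac{35}{18}k+136080$, and for $t=7$ the coefficient of $k$ is $2$. \done

The additive term disappears if the trees may be shared in time, even when the relays of degree three are themselves limited to unit capacity.

\begin{corollary}
For all $t\ge2$ and $\lambda\ge1$ there is a random $A$-Steiner tree that contains each edge, and each relay of degree at most three, with probability at most $\frac{7(t-1)}{3t\lambda}$.
\end{corollary}

\pf Take $n$ copies of $G$ and identify corresponding terminals. The connectivity is at least $n\lambda$. Pack trees by Theorem \ref{thm:main} and prune them so that no relay is a leaf. Each copy of an edge, or of a relay of degree at most three, then lies in at most one tree. Choose a tree uniformly and take a Steiner tree inside its image in $G$. For large $n$, each probability in question is at most $n/(\frac37\cdot\frac t{t-1}n\lambda-45t^4)$. Let $n\to\infty$ along a subsequence on which the distributions converge. \done

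\subsection{Examples}

\emph{Example 1}: Place $t\ge3$ terminals on a cycle, with $\lambda/2$ parallel edges between neighbours, for even $\lambda$. Every tree needs $t-1$ of the $t\lambda/2$ edges. So no general bound can have a coefficient of $\lambda$ above $\frac{t}{2(t-1)}$, the fractional coefficient of \cite{AY}. Theorem \ref{thm:main} attains $6/7$ of this limit for every $t$. The table compares the coefficients for fixed $t$ and large $\lambda$.
\begin{center}
\begin{tabular}{l|ccc}
 & $t=6$ & $t=7$ & $t\to\infty$\\ \hline
Jain et al.\ \cite{JMS} & $0.450$ & $0.399$ & $0$\\
DeVos et al.\ \cite{DMP} & $0.2$ & $0.2$ & $0.2$\\
Theorem \ref{thm:main} & $0.514$ & $0.5$ & $0.429$\\
upper limit & $0.6$ & $0.583$ & $0.5$
\end{tabular}
\end{center}

\emph{Example 2}: Let $|C|=3$, and take $L/3$ copies of each of the four triples in $C\cup\{p\}$. This is an $L$-cell. Suppose that a random plan has mark probabilities $\mu x$, and activates each lower relay with probability $(\mu+\eta)x$. Then two or more lower relays are active with probability at most $\eta$. In every other outcome an upper relay is needed, so some upper relay is active with probability at least $3(1-\eta)x$.

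With edges loaded to $2x$, the count of Step 3 charges a lower relay $(\mu+\eta)x+(2-\mu)x=(2+\eta)x$. The larger of the two loads is at least $9x/4$. Hence a better Lemma \ref{lem:cell}, with the same count, cannot by itself lower $7/3$ to the conjectured $2$.

\appendix

\subsection{Proof of Lemma \ref{lem:round}}

Call a bundle \emph{light} if $y_K<1/2$ and \emph{heavy} otherwise. We use lexicographic induction on the numbers of triangles, pairs, slots and singles, followed by $\sum_Q(|Q|-2)$. In each case below we assume that no earlier case applies.

\emph{Case 1: a slot $\sigma$ holds at most $2\kappa_\sigma$ light bundles.} Remove the slot and apply induction. Let $Z$ be a nonempty set of bundles of $\sigma$, with total weight $y(Z)\le\kappa_\sigma$. Either $Z$ contains a heavy bundle or $|Z|\le2\kappa_\sigma$. In both cases
\[
\Pr[S\cap Z\ne\emptyset]\ge\max_{K\in Z}y_K\ge\frac{y(Z)}{2\kappa_\sigma}.
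\]
This is Hall's condition for distributing the probabilities of the outcomes among the bundles they select, where $K$ demands $y_K/(2\kappa_\sigma)$. So $\sigma$ can mark at most one member of $\sigma\cap S$, with exactly these probabilities. A triangle of $\sigma$ is then selected but not marked by $\sigma$ with probability $3y_K/4$, as required.

\emph{Case 2: $z(Y)=|Y|-1$ for some $Y\subsetneq Q$ with $|Y|\ge2$.} Replace $Q$ by two disjoint components: the subgraph induced on $Y$, and $Q$ with $Y$ contracted. Both satisfy (\ref{eq:tree}), and spanning trees of the two combine into a spanning tree of $Q$.

The only bundles that change are triangles $K=uvw$ with $u,v\in Y$ and $w\notin Y$. Turn each into a pair of the same weight. Its minor edge is $uv$, and its main edge replaces the now parallel edges $uw$ and $vw$. Remove $K$ from its slots at $u$ and $v$, if any. Apply induction. Whenever the main edge lies in $T$, replace it by $uw$ or $vw$ using a fair coin.

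The slot at $w$, if present, marks $K$ with probability $y_K/4$, which gives 3) at $w$. The forest has an edge of $K$ at $u$ only if the minor edge is chosen, or if $K$ is selected without its minor edge and the coin picks $u$. This has probability at most $y_K/2+y_K/4$. So 3) holds at $u$, and likewise at $v$.

\emph{Case 3: a triangle or pair $K$ has weight $1$.} Turn its edges into singles of the same masses, lying in no slot. In each slot of $K$, replace $K$ by a new single of weight $1$ that forms a new component. Apply induction, and put $K$ in $S$ always. A slot marks $K$ when it marks the new single.

\emph{Case 4: there are more bundles than components and slots together.} Then some nonzero change of the weights preserves the mass of every component and the weight of every slot. Since Case 2 fails, a single of weight $1$ is a whole component, so its weight does not change. All other weights lie strictly between $0$ and $1$, and all nontrivial inequalities in (\ref{eq:tree}) are strict.

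Move in each of the two directions as far as (\ref{eq:tree}) and $0\le y_K\le1$ allow. At each endpoint, either some weight is zero and we delete that bundle, or Case 2 or Case 3 applies. So the conclusion holds at both endpoints. It is linear in the weights, so a mixture of the two distributions proves it for the given weights.

\emph{Case 5: none of the above.} Give each bundle one token, and let it pay as follows.
\begin{itemize}
\item A light bundle pays $1/3$ to each component it meets, and $1/(2\kappa_\sigma+1)$ to each of its slots $\sigma$.
\item A heavy single or triangle pays $1$ to its component.
\item A heavy pair pays $2/3$ to the component of its main edge and $1/3$ to that of its minor edge.
\end{itemize}
A light single, pair or triangle pays at most $11/15$, $13/15$ or $14/15$, respectively.

Every slot receives at least $1$, since Case 1 fails. So does every component. This is clear if it has a heavy single or triangle. If it has the main edge of a heavy pair, that edge has mass below $1$, so a second bundle meets the component and pays at least $1/3$. Otherwise each single or pair contributes mass below $1/2$ to it, and each triangle mass below $3/4$. The total mass is at least $1$, and at least $2$ if there is a triangle. So at least three bundles meet the component.

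Since Case 4 fails, every bundle pays exactly $1$ and every component receives exactly $1$. Hence there are no light bundles, and therefore no slots. A single or triangle is alone in its component. For a single this means weight $1$, and we always choose it. For a triangle it is impossible, as its mass is below $2$.

Each main edge shares its component with exactly one other edge, a minor one. There are equally many main and minor edges, so this accounts for all of them. The pairs therefore form cycles $K_1,\dots,K_n$, $n\ge2$, in which a component $Q_i$ consists of the main edge of $K_i$ and the minor edge of $K_{i-1}$. The mass of $Q_i$ is a positive integer below $3/2$. So $Q_i$ has two vertices and
\[
y_{K_i}+\tfrac12y_{K_{i-1}}=1 .
\]
The only solution around the cycle is $y_{K_i}=2/3$ for all $i$.

Partition the indices into three classes, possibly empty, so that cyclic neighbours lie in different classes. Choose a class uniformly. In $Q_i$ take the minor edge if $i$ is in that class, and the main edge otherwise. Put a pair in $S$ when its main edge is taken. A minor edge is then taken only together with its own main edge, and all probabilities are as required. \done

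\subsection{Proof of Lemma \ref{lem:select}}

Let $n_X$ be the number of children of $X$. Then $\sum_X(n_X-1)=t-1$ and $2\le n_X\le t$. So there are at most $t-1$ cells, and $\sum_Xn_X\le2t-2$. The sets $J$ and $M$ of a tile lie in a common triple of vertices. Hence the cell of $X$ has $N_X\le64\binom{n_X+1}{3}$ kinds, and
\[
\sum_XN_X\le\frac{64}{6}(t-1)t(t+1)\le N:=11t^3 .
\]
The \emph{target} of a kind is $k$ times the expected number of tiles of that kind.

Give each possible fragment a weight equal to $k$ times its probability of occurring. By (\ref{eq:load}), the fragments occupying any one item have total weight at most $1$. In each bridge, process the fragments in increasing depth of their top items. Assign to each a subset of $[0,1]$ whose measure is its weight, disjoint from the subsets of the earlier fragments that it meets. This is possible because all those fragments occupy its top item. A uniform point of $[0,1]$ now selects a family of disjoint fragments of the bridge, containing each fragment with probability equal to its weight.

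Consider a linear system with one nonnegative variable for each bridge and each family of disjoint fragments in it. The variables of each bridge must sum to $1$, and the weighted number of tiles of each kind must equal its target. We have just shown that this system is feasible. In a basic feasible solution, at most $N$ bridges have more than one positive variable. Select nothing in those bridges, and select the indicated family in every other bridge.

No kind exceeds its target. Each tile in the cell of $X$ occupies an edge of $\delta(c)$ for some child $c$. By (\ref{eq:bridge}), a family in one bridge therefore has at most $n_X$ tiles in this cell. So the kinds of this cell fall short of their targets by at most $n_XN$ in total.

By Carath\'eodory's theorem, the vector of targets of the cell equals $\sum_jw_jv_j$ with at most $N_X+1$ terms. Here $w_j\ge0$, $\sum_jw_j=k$, and each $v_j$ counts the tiles of some plan by kind. Take $\lfloor w_j\rfloor$ copies of $v_j$. While the copies ask for more tiles of some kind than were selected, delete a copy that asks for this kind. At most $n_XN$ copies are deleted. Fill the remaining copies with distinct selected tiles, which makes each of them an assembly.

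The total weight lost by rounding and deleting is at most
\[
D_X=N_X+1+n_XN ,
\]
and $\sum_XD_X\le N+(t-1)+(2t-2)N\le22t^4$. This proves 1).

Each vertex of a cell marks something with probability $2/3$. So the terms $v_j$ with a tile marked by a given vertex have total weight $2k/3$, and the others have total weight $k/3$. This gives 3) and 4). It also shows that at least $2k/3-D_X$ assemblies have a tile marked by $p$. At most $2k/3$ such tiles were selected, and 2) follows. \done

\end{document}
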